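# Quadratic Codes for Rate-One Individual Security over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individually secure (IS) mixing code maps $\ell$ uniform messages to $\ell$ links over the same alphabet of size $Q$, so that any $w$ links, chosen non-adaptively, hide any $k$ messages. The NU-HUNCC cryptosystem of Tarnopolsky and Cohen offers two such codes. One has gap $g=\ell-w-k$ equal to zero and uses symbols of at least $\ell$ bits. The other is binary, has an exponential codebook, and has leakage bound about $2^{-g/2}$. We construct a quadratic permutation over an alphabet of size $Q=q^2$, for any prime power $q\ge576$ and any $\ell$. Its leakage is at most $(Q^{-g}+2^{-s})/(q-1)$ whenever $s=\min\{w,\ell-w\}\ge12\ell/\sqrt q$. Thus zero gap and arbitrarily small constant leakage are possible with symbols whose size does not depend on $\ell$. A converse for arbitrary codes shows that, in this range, the optimal leakage is $\Theta(Q^{-g})$ for fixed $Q$ and $g=O(\log\ell)$. A second code covers all larger $w$, at the cost of decoding error about $1/q$. For restricted parameters, both codes are constructed deterministically in polynomial time.

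## I. Introduction

We study the mixing step of coding-based hybrid cryptosystems. Alice holds $\ell$ messages and has $\ell$ noiseless links to Bob, each just wide enough for one message. Eve reads $w$ of the links. No room is left for a random key, so the messages must protect one another. We would like a code that has 1) the largest possible number $k$ of jointly protected messages, 2) symbols whose size does not grow with $\ell$, and 3) a short description and a fast decoder.

The wiretap codes of Ozarow and Wyner [2] spend part of the rate on random symbols. Carleial and Hellman [3] had observed that other messages can take the place of such symbols. This idea underlies secure multiplex coding [4], individually secure multicast [5], and the HUNCC cryptosystem [6], which mixes the messages and encrypts only a few links. Tarnopolsky and Cohen [1] extended HUNCC to non-uniform messages. They compress each message to an almost uniform row and mix the rows column by column.

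A zero-error code of rate one can protect at most $\ell-w$ messages, and we call $g=\ell-w-k$ the *gap*. The authors of [1] weigh two mixing codes against each other. Their linear code has zero gap and works over $\mathbb F_{2^\mu}$ with $\mu\ge\ell$. Their non-linear code is binary. It has gap $\lceil t\log\ell\rceil$, leakage bound $\ell^{-t/2}$ per column, and $2^\ell$ stored codewords.

With perfect security, the first option is well understood. A perfect zero-gap code is an all-or-nothing transform. Cauchy matrices give one over any field of size $Q\ge2\ell$ [7]. For $2\le k\le\ell-2$, the Bush bound forces $Q>\ell/2$, even for non-linear codes [8]. Algebraic-geometric (AG) codes permit a fixed alphabet, but have a gap linear in $\ell$ [9].

Statistical security is known to help over small alphabets [10], [11], though those constructions also leave a gap. Random coding cannot remove it. In a random codebook, the number of codewords consistent with $w$ links and $k$ messages is approximately Poisson with mean $Q^g$. The leakage is then of order $Q^{-g/2}$, and about $1/e$ at zero gap, however large $Q$ is.

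### A. Main Contributions

Let $Q=q^2$, where $q\ge576$ is a prime power.

1) **Zero gap over a fixed alphabet.** When $w$ and $\ell-w$ are both at least $12\ell/\sqrt q$, a quadratic permutation achieves zero gap with leakage about $1/q$. It has zero decoding error and uses no seed. A variant removes the restriction on $\ell-w$ and has decoding error about $1/q$.

2) **The optimal leakage at logarithmic gap.** We prove a converse for all codes, including randomized ones, with decoding error at most $1/4$. For fixed $q$, the same range of $w$, and $g=O(\log\ell)$, it matches the permutation up to a constant factor. The optimum is $\Theta(Q^{-g})$, the square of the random coding value. The converse also covers binary symbols: for $w,k=\Omega(\ell)$, the exponent $t/2$ in [1] can at most be doubled.

3) **Explicit codes.** For square $q\ge2^{12}$, infinitely many $\ell$, and narrower ranges of $w$, both codes can be built in deterministic polynomial time.

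As an illustration, store $10^7$ uniform records of 20 bits on $10^7$ servers, and let Eve read any half of the servers. No perfect zero-gap code exists. Our permutation hides any half of the records with leakage below $2^{-9}$. It hides any set of six fewer records with leakage below $2^{-129}$.

The construction draws on two earlier ideas. A random linear map has small leakage on average over the map, as in the work of Matsumoto and Hayashi [12]. Also, the seed of an extractor can be taken from its own input [13] or carried inside the codeword [11]. In our code, each link carries the coefficient that selects its own linear form, and these coefficients are themselves message data. Hence no rate is spent on a seed.

Secs. II and III give the model and the security definition, and Sec. IV recalls the tools. Sec. V describes the codes. Sec. VI states the results and Sec. VII compares them with earlier codes. The proofs are in Secs. VIII–X, and Sec. XI concludes.

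## II. System Model

Let $\mathcal L=\{1,\dots,\ell\}$, and let $\Sigma$ be an alphabet of size $Q\ge2$. Logarithms are binary unless a base is shown. The messages $M=(M_1,\dots,M_\ell)$ are independent and uniform on $\Sigma$. They represent one column of the compressed message matrix in [1]. Corollary 3 returns to non-uniform sources.

A *code* consists of a possibly randomized encoder, which maps $M$ to $X\in\Sigma^\ell$, and a decoder $\hat M:\Sigma^\ell\to\Sigma^\ell$. Its decoding error is $\epsilon_e=\mathbb P[\hat M(X)\ne M]$.

Eve is computationally unbounded and knows the code. She chooses a set $\mathcal W\subseteq\mathcal L$ of $w$ links before seeing any symbol, and observes $X_{\mathcal W}$.

## III. Security Definition

We write $\mathbb V(p,p')=\frac12\sum_x|p(x)-p'(x)|$, which is half the distance used in [1]. As in [1], security is required for every value of the protected messages.

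**Definition 1.** For $w+k\le\ell$, the *leakage* of a code is
$$
\epsilon(w,k)=\max_{|\mathcal W|=w}\ \max_{|\mathcal K|=k}\ \max_{m\in\Sigma^{\mathcal K}}\ \mathbb V\big(p_{X_{\mathcal W}\mid M_{\mathcal K}=m},\,p_{X_{\mathcal W}}\big).
$$

Throughout, $g=\ell-w-k$.

## IV. Background

### A. Cauchy Matrices

If $Q\ge2\ell$ is a prime power, there is an $\ell\times\ell$ Cauchy matrix over $\mathbb F_Q$, and all its square submatrices are invertible [7]. Multiplication by it is a code with $\epsilon_e=0$ and $\epsilon(w,k)=0$ for all $w+k\le\ell$.

### B. Algebraic-Geometric Codes

The following facts are needed only for the explicit construction.

Consider a function field over $\mathbb F_q$ of genus $\gamma$, with $n$ rational places and one further rational place $P_\infty$. For $2\gamma-2<m<n$, the one-point code of the divisor $mP_\infty$ has length $n$ and dimension $m+1-\gamma$. Its distance is at least $n-m$, and its dual distance is at least $m-2\gamma+2$ [14].

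For $q=\nu^2$, the $j$-th field of the Garcia–Stichtenoth tower has genus at most $\nu^j$ and at least $(\nu-1)\nu^j$ rational places besides $P_\infty$ [15]. Generator matrices of its one-point codes can be computed in deterministic polynomial time [16].

## V. Quadratic IS Codes

Let $\Sigma=\mathbb F_q^2$, and view $M$ as a column vector in $\mathbb F_q^{2\ell}$. Both codes compute vectors $a,b,c\in\mathbb F_q^\ell$ linearly from $M$, and send
$$
X_i=(a_i,\ b_i+a_ic_i),\qquad i\in\mathcal L. \tag{1}
$$
Although $X_i$ is quadratic in $M$, the event $X_i=(z_i,y_i)$ is described by two linear equations:
$$
a_i=z_i,\qquad b_i+z_ic_i=y_i. \tag{2}
$$
The coefficients of the second equation depend on the observed value. We will show that, whichever links Eve chooses, most of the linear systems she can obtain tell her nothing about $M_{\mathcal K}$.

### A. Code I

*Codebook generation.* Choose an invertible $G\in\mathbb F_q^{2\ell\times2\ell}$ and a matrix $C\in\mathbb F_q^{\ell\times\ell}$.

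*Encoding.* Compute $(a,b)=GM$ and $c=Ca$, and send (1).

*Decoding.* Read $a$ from the links and compute $c=Ca$. Subtract $a_ic_i$ to recover each $b_i$, and apply $G^{-1}$.

Code I is therefore a permutation of $\Sigma^\ell$.

### B. Code II

*Codebook generation.* Choose $G\in\mathbb F_q^{3\ell\times2\ell}$ of full column rank.

*Encoding.* Compute $(a,b,c)=GM$, and send (1).

*Decoding.* Solve the $2\ell$ equations (2) for $M$. Declare failure if the solution is not unique.

## VI. Main Analytical Results

We begin with achievability. In each theorem, one fixed code serves all the stated pairs $(w,k)$.

**Theorem 1.** Let $q\ge576$ be a prime power and $Q=q^2$. For every $\ell$ there is an instance of Code I such that
$$
\epsilon(w,k)\le\frac{Q^{-g}+2^{-s}}{q-1} \tag{3}
$$
whenever $s=\min\{w,\ell-w\}\ge12\ell/\sqrt q$ and $k\le\ell-w$.

**Theorem 2.** For the same $q$ and every $\ell$, there is an instance of Code II such that
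$$
\epsilon_e\le\frac{1+2^{-\ell}}{q-1},\qquad \epsilon(w,k)\le\frac{Q^{-g}+2^{-w}}{q-1} \tag{4}
$$
whenever $w\ge12\ell/\sqrt q$ and $k\le\ell-w$.

*Proof:* Both theorems are proved in Sec. VIII.

**Theorem 3.** Fix a square prime power $q\ge2^{12}$. For infinitely many $\ell$, one can construct in deterministic polynomial time

1. an instance of Code I that satisfies (3) whenever $12\ell/\sqrt q\le\ell-w\le\ell/4$ and $k\le\ell-w$;
2. an instance of Code II that satisfies (4) whenever $w\ge36\ell/\sqrt q$ and $k\le\ell-w$.

*Proof:* See Sec. IX.

The converse assumes no structure on the alphabet or the code.

**Theorem 4.** Consider any code over an alphabet of size $Q\ge2$ with $\epsilon_e\le1/4$, and let $w+k\le\ell$. Suppose that an integer $r\ge1$ satisfies
$$
2r\le k\qquad\text{and}\qquad\binom wr\ge2^{r+7}Q^{g+r}.
$$
Then $\epsilon(w,k)\ge2^{-12-2r}Q^{-g-r}$. In particular, $\epsilon(w,k)\ge2^{-14}Q^{-g-1}$ if $k\ge2$ and $w\ge256Q^{g+1}$.

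*Proof:* See Sec. X.

Together, the two bounds determine how the leakage decays with the gap.

**Corollary 1.** Fix $Q=q^2$ as in Theorem 1, and let $\ell\to\infty$ with $\min\{w,\ell-w\}\ge12\ell/\sqrt q$. Let $\epsilon^*$ be the least leakage $\epsilon(w,k)$ of a code with $\epsilon_e\le1/4$.

1. If $0\le g\le t\log_Q\ell$ for a fixed $t$, then $\epsilon^*=\Theta(Q^{-g})$, with constants depending on $q$ and $t$.
2. If $g\to\infty$ and $g=o(\ell)$, then $\epsilon^*=Q^{-(1+o(1))g}$.

Both orders are attained with zero decoding error.

*Proof:* In both cases $2^{-s}\le Q^{-g}$ for large $\ell$, so (3) gives the upper bounds. Also, $k=\Omega(\ell)$.

For the first lower bound, apply Theorem 4 with $r=\lfloor t\rfloor+1$. Its condition holds because $\binom wr=\Theta(\ell^r)$ and $Q^g\le\ell^t$.

For the second, fix $\eta>0$ and take $r=\lceil\eta g\rceil$. The condition holds for large $\ell$ because $\binom wr\ge(w/r)^r$ and $w/r\to\infty$. Then let $\eta\to0$. ∎

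They also determine the symbol size needed at zero gap, up to a factor of two and an additive constant.

**Corollary 2.** Let $\ell/2\le w\le\ell-2$ and $0<\varepsilon\le1/4$. Let $\mu^*$ be the least number of bits per symbol for which some code has $\epsilon_e\le\varepsilon$ and $\epsilon(w,\ell-w)\le\varepsilon$. Then
$$
\min\{\log\ell,\ \log\tfrac1\varepsilon\}-14\ \le\ \mu^*\ \le\ \min\{\log\ell,\ 2\log\tfrac1\varepsilon\}+16 .
$$

*Proof:* By Theorem 4, either $Q>w/256$ or $\varepsilon\ge2^{-14}/Q$. For the upper bound, use a Cauchy matrix, or use Theorem 2 with $\log q=\max\{10,\lceil\log(1/\varepsilon)\rceil+1\}$. ∎

Finally, Code I can follow the almost uniform source encoder [17] used in NU-HUNCC.

**Corollary 3.** Let $V_1,\dots,V_\ell$ be independent sources. Suppose that each is compressed to a row in $\Sigma^{n'}$, using its own independent seed hidden from Eve. Suppose also that the resulting matrix is within distance $\delta$ of uniform. Apply Code I to each column, and let $Z$ be Eve's observation on $w$ links. Then Bob recovers the rows exactly, and for every $\mathcal K$ of size $k\le\ell-w$ and every possible value $v$,
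$$
\mathbb V(p_{Z\mid V_{\mathcal K}=v},p_Z)\le n'\epsilon(w,k)+2\delta .
$$

*Proof:* Condition on $V_{\mathcal K}=v$ and on the compressed rows in $\mathcal K$. The other rows are independent of these, and replacing them by uniform rows costs at most $\delta$. The observed columns are then independent, and each is within $\epsilon(w,k)$ of uniform. Averaging shows that $p_{Z\mid V_{\mathcal K}=v}$ is within $n'\epsilon(w,k)+\delta$ of uniform. Since Code I is a permutation, $p_Z$ is within $\delta$ of uniform. ∎

### A. Discussion

Non-linearity is necessary. Suppose that an invertible encoder is linear over a subfield. Given $M_{\mathcal K}$, the observation $X_{\mathcal W}$ is uniform on a coset of a subspace, so the leakage is either zero or at least $1/2$. Whenever Theorem 4 applies, zero is excluded.

The condition $k\ge2$ in Theorem 4 is also necessary. Perfect zero-gap codes with $k=1$ exist over every field with more than two elements [18].

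The proof of Theorem 4 uses only one set $\mathcal W$. It therefore applies even if Alice knows in advance which links are exposed, as she does for the unencrypted links of a hybrid cryptosystem.

Corollary 3 changes only the mixing step. Any restriction on $\ell$ that the source encoder needs to keep $\delta$ small remains in force.

## VII. Performance Analysis

Table I compares the codes on one uniform column.

| Code | Alphabet size | Gap | Leakage bound | Description |
|---|---|---|---|---|
| Linear code of [1] | at least $2^\ell$ | $0$ | $0$ | $\ell^2$ symbols |
| Cauchy matrix [7] | at least $2\ell$ | $0$ | $0$ | $2\ell$ symbols |
| Non-linear code of [1] | $2$ | $g=\lceil t\log\ell\rceil$ | about $2^{-g/2}$ | $2^\ell$ codewords |
| Code I | $Q=q^2$, fixed | any $g\ge0$ | $(Q^{-g}+2^{-s})/(q-1)$ | $5\ell^2$ elements of $\mathbb F_q$ |

*Table I. The last row assumes the conditions of Theorem 1.*

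Code I is encoded and decoded with $O(\ell^2)$ operations in $\mathbb F_q$, once $G^{-1}$ is stored. Code II takes $O(\ell^2)$ operations to encode and $O(\ell^3)$ to decode.

## VIII. Security of the Quadratic Codes (Proof of Theorems 1 and 2)

Let $N=2\ell$ for Code I and $N=3\ell$ for Code II. From now on, regard $a_i,b_i,c_i$ as linear forms on $\mathbb F_q^N$, that is, as row vectors to be applied to $GM$. In Code II they are the coordinate forms. In Code I, the $a_i$ and $b_i$ are the coordinate forms, and $c_i=\sum_jC_{ij}a_j$.

Fix $\mathcal W$ and $\mathcal K$, and put $D=2(\ell-k)=2(w+g)$. For $z\in\mathbb F_q^{\mathcal W}$, define
$$
U(z)=\operatorname{span}\{a_i,\ b_i+z_ic_i:\ i\in\mathcal W\}.
$$
The listed forms are independent, so $\dim U(z)=2w$.

Let $E$ be the space of forms $u$ for which $uGM$ depends only on $M_{\mathcal K}$. It is the left kernel of the $D$ columns of $G$ that belong to messages outside $\mathcal K$. Hence it has codimension $D$.

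For uniform $z$, put $\pi(u)=\mathbb P_z[u\in U(z)]$ and
$$
\Lambda(\mathcal W,\mathcal K)=\mathbb E_z|U(z)\cap E|-1=\sum_{u\in E\setminus\{0\}}\pi(u).
$$
The next two lemmas hold for every prime power $q$.

### A. Leakage and Reliability

**Lemma 1.** For every $m$,
$$
\mathbb V(p_{X_{\mathcal W}\mid M_{\mathcal K}=m},p_{X_{\mathcal W}})\le\frac{\Lambda(\mathcal W,\mathcal K)}{q-1}.
$$
Moreover, Code II has $\epsilon_e\le\Lambda(\mathcal L,\emptyset)/(q-1)$.

*Proof:* Call $z$ *good* if $U(z)\cap E=\{0\}$. Any other intersection contains at least $q-1$ nonzero vectors. Thus the fraction $\lambda$ of values that are not good is at most $\Lambda/(q-1)$.

If $z$ is good, the $2w$ equations (2) for $i\in\mathcal W$ are independent equations in the messages outside $\mathcal K$. Therefore
$$
\mathbb P[X_{\mathcal W}=(z,y)\mid M_{\mathcal K}=m]=Q^{-w}
$$
for all $y$ and $m$. The conditional and unconditional distributions agree on these observations, whose total probability is $1-\lambda$. Their distance is at most $\lambda$.

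For $\mathcal W=\mathcal L$ and $\mathcal K=\emptyset$, a good $z$ gives an invertible system. By the same calculation, this happens with probability $1-\lambda$. ∎

### B. Concentration

Let $\rho$ be the rank of $\{c_i:i\in\mathcal W\}$ modulo the span of $\{a_i:i\in\mathcal W\}$. In Code II, $\rho=w$. In Code I, $\rho$ is the rank of the submatrix $C_{\mathcal W,\mathcal L\setminus\mathcal W}$. Put $\theta=(2q-1)/q^2<2/q$.

**Lemma 2.** Let $G$ be uniform among the $N\times2\ell$ matrices of full column rank, with $C$ fixed in the case of Code I. For every $\tau>0$,
$$
\mathbb P_G[\Lambda(\mathcal W,\mathcal K)>Q^{-g}+\tau]\le q\,Q^{-g}\theta^{\rho}\tau^{-2}.
$$

*Proof:* The function $\pi$ does not depend on $G$, and $\sum_u\pi(u)=q^{2w}$. We first show that
$$
\sum_u\pi(u)^2=\mathbb E|U(z)\cap U(z')|\le q^{2w}\theta^\rho, \tag{5}
$$
where $z,z'$ are independent and uniform.

Choose a uniform element
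$$
u=\sum_{i\in\mathcal W}\big(\alpha_ia_i+\beta_i(b_i+z_ic_i)\big)
$$
of $U(z)$. If $u\in U(z')$, comparing the coefficients of the $b_i$ shows that its expansion there has the same $\beta_i$. Consequently,
$$
\sum_{i\in\mathcal W}\beta_i(z_i-z_i')\,c_i\in\operatorname{span}\{a_i:i\in\mathcal W\}.
$$
The products $\beta_i(z_i-z'_i)$ are independent, and each takes any given value with probability at most $\theta$. Select $\rho$ indices whose $c_i$ are independent modulo the span. Once the other products are fixed, at most one value of the selected products satisfies the condition. This proves (5).

The law of $G$ is invariant under left multiplication by invertible matrices. So $E$ is a uniformly random subspace of codimension $D$. A fixed nonzero vector lies in it with probability
$$
p=\frac{q^{N-D}-1}{q^N-1}\le q^{-D}.
$$
Two independent vectors both lie in it with probability $p(q^{N-D}-q)/(q^N-q)\le p^2$. Thus only proportional vectors contribute positive covariance. Since $\pi$ is constant on the nonzero multiples of a vector,
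$$
\mathbb E\Lambda\le q^{2w-D}=Q^{-g},\qquad
\operatorname{Var}\Lambda\le(q-1)\,p\sum_u\pi(u)^2\le q\,Q^{-g}\theta^\rho .
$$
Chebyshev's inequality completes the proof. ∎

### C. One Code for All Sets

If $\ell\le Q/2$, take $c=0$ and obtain $(a,b)$ from a Cauchy matrix over $\mathbb F_Q$. Both theorems then hold with zero leakage and zero error. Assume from now on that $\ell>q^2/2$.

Put $s_0=12\ell/\sqrt q$. Let $s=\min\{w,\ell-w\}$ for Code I and $s=w$ for Code II. We first arrange that
$$
\theta^\rho\le(2.2/q)^s\qquad\text{whenever }s\ge s_0. \tag{6}
$$
This is immediate for Code II.

For Code I, choose $C$ uniformly. There are at most $4q^{d(s-d)}$ subspaces of dimension $d$ in $\mathbb F_q^s$. Hence a uniform $s\times s$ matrix has corank at least $d$ with probability at most $4q^{-d^2}$. Take $d=\lceil\sqrt\ell\rceil$ and sum over all $\mathcal W$. Except with probability $4(2/q)^\ell$, every $\mathcal W$ has $\rho\ge s-\sqrt\ell$. Fix such a $C$.

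If $s\ge s_0$, then $s>8\sqrt{q\ell}$, because $\ell>q^2/2$. Also $q^{1/\sqrt q}\le e^{2/e}<1.1^8$. It follows that $q^{\sqrt\ell}\le1.1^s$, which proves (6).

Now choose $G$ as in Lemma 2. Fix $w$ with $s\ge s_0$, and take $\tau=2^{-s}$. The number of sets $\mathcal K$ with gap $g$ is
$$
\binom\ell{w+g}\le\binom\ell w\Big(\frac\ell w\Big)^g\le\binom\ell w\Big(\frac Q2\Big)^g .
$$
For both codes, $\binom\ell w\le(e\ell/s)^s\le(e\sqrt q/12)^s$. So the probability that some pair with $|\mathcal W|=w$ has $\Lambda>Q^{-g}+2^{-s}$ is at most
$$
q\binom\ell w^2\Big(\frac{8.8}q\Big)^s\sum_{g\ge0}2^{-g}
\le2q\Big(\frac{8.8e^2}{144}\Big)^s\le2q\,2^{-s}.
$$
Each $s$ arises from at most two values of $w$. The total probability is therefore at most $8q\,2^{-s_0}$, which is less than one because $s_0>6q^{3/2}$.

Thus one $G$ works for all the required pairs, including $(\mathcal L,\emptyset)$ for Code II. Lemma 1 gives (3) and (4). ∎

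**Remark 1.** Smaller fields suffice asymptotically. Take Code I with $q=32$, $w=k=\ell/2$ and $\tau=1/\ell$. The union bound is at most $32\ell^2\,4^\ell(63/1024)^{\ell/2-\sqrt\ell}$, which tends to zero. Hence 10-bit symbols give zero gap with leakage at most $1/31+o(1)$.

## IX. Explicit Construction (Proof of Theorem 3)

Call a matrix *$\Delta$-regular* if every $R\times D$ submatrix with $|R-D|\ge\Delta$ has full rank. Submatrices inherit this property.

Let $\kappa$ be the size of the left kernel of an $R\times D$ submatrix of a $\Delta$-regular matrix, and put $x=q^{R-D}$. If $R\ge D+\Delta$, then $\kappa=x$. If $R\le D-\Delta$, then $\kappa=1$. In between, deleting columns or rows shows that the rank is at least $\max\{R,D\}-\Delta$, so $\max\{1,x\}\le\kappa\le q^\Delta\min\{1,x\}$. In all three cases,
$$
\kappa\le\max\{x,q^\Delta\},\qquad|\kappa-1-x|\le q^\Delta\sqrt x. \tag{7}
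$$

### A. The Matrices

Write $q=\nu^2$. For $j\ge1$, put $\Delta=\nu^j$ and $\ell=\lfloor(\nu-1)\nu^j/5\rfloor$. Then $\Delta\le6\ell/\sqrt q$.

Apply Sec. IV-B with $n=5\ell$ and $m=2\ell+\gamma-1$. The resulting code has dimension $2\ell$, distance greater than $3\ell-\Delta$, and dual distance greater than $2\ell-\Delta$. After permuting coordinates, write it as $\{(v,Av)\}$ with $A\in\mathbb F_q^{3\ell\times2\ell}$.

The matrix $A$ is $\Delta$-regular. Indeed, a column dependency in an $R\times D$ submatrix with $R\ge D+\Delta$ would give a nonzero codeword of weight at most $D+3\ell-R\le3\ell-\Delta$. A row dependency with $R\le D-\Delta$ would give a nonzero dual codeword of weight at most $R+2\ell-D\le2\ell-\Delta$.

In particular, $A$ has full column rank. For Code II, take $G=A$. For Code I, let $G$ consist of $2\ell$ independent rows of $A$, and let $C$ be any $\ell\times\ell$ submatrix of $A$. By Lemma 1, it remains to bound $\Lambda$.

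### B. Code I

Put $h=\ell-w$. The assumptions give $2\Delta\le h\le\ell/4$, so $s=h$.

Only forms
$$
u=\sum_{j\in\mathcal L}\alpha_ja_j+\sum_{i\in\mathcal W}\beta_ib_i
$$
can have $\pi(u)>0$. Those in $E$ make up the left kernel of a $(2\ell-h)\times(2\ell-2k)$ submatrix of $G$. By (7), there are at most $\max\{q^{2k-h},q^\Delta\}$ of them.

Take a nonzero such $u\in E$, and let $S$ be the support of $\beta$. It gives a dependency among $\ell+|S|$ rows of $G$, restricted to $2\ell-2k$ columns. By regularity,
$$
|S|>\ell-2k-\Delta\ge\ell-2h-\Delta\ge h+\Delta .
$$
Therefore $C_{S,\mathcal L\setminus\mathcal W}$ has rank $h$. Now $u\in U(z)$ holds exactly when
$$
\sum_{i\in S}\beta_iz_iC_{ij}=\alpha_j\qquad\text{for all }j\notin\mathcal W.
$$
These are $h$ independent equations in $z$, so $\pi(u)=q^{-h}$. We conclude that
$$
\Lambda\le\max\{Q^{-g},q^{\Delta-h}\}\le Q^{-g}+2^{-h}.
$$

### C. Code II

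Here $w\ge6\Delta$. Only forms $u=\sum_{i\in\mathcal W}(\alpha_ia_i+\beta_ib_i+\gamma_ic_i)$ contribute. Such a form lies in $U(z)$ exactly when $\gamma_i=\beta_iz_i$ for all $i\in\mathcal W$. Thus
$$
\pi(u)=q^{-w}\prod_{i\in\mathcal W}\big(1-\mathbf 1[\beta_i=0]+q\,\mathbf 1[\beta_i=\gamma_i=0]\big).
$$
Expanding the product and summing over $u\in E$ gives
$$
1+\Lambda=q^{-w}\sum_{S,T}(-1)^{|S|}q^{|T|}\kappa_{S,T}.
$$
The sum runs over disjoint $S,T\subseteq\mathcal W$. The number $\kappa_{S,T}$ counts the contributing forms in $E$ with $\beta$ zero on $S\cup T$ and $\gamma$ zero on $T$. It is the size of the left kernel of an $R\times D$ submatrix of $G$, where $R=3w-|S|-2|T|$.

Replace each $\kappa_{S,T}$ by $1+q^{R-D}$. The first summand contributes $q^{-w}(1-1+q)^w=1$. The second contributes $q^{2w-D}(1-q^{-1}+q^{-1})^w=Q^{-g}$. By (7) and $D\ge2w$, the error in each of the $3^w$ terms is at most
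$$
q^{-w+|T|+\Delta+(R-D)/2}\le q^{\Delta-w/2}\le q^{-w/3}.
$$
Hence $\Lambda\le Q^{-g}+(3q^{-1/3})^w\le Q^{-g}+2^{-w}$. The pair $(\mathcal L,\emptyset)$ is included, so both bounds in (4) follow. ∎

## X. Converse (Proof of Theorem 4)

After conditioning on Eve's links and on most of the protected messages, the remaining messages are concentrated on a small set. Such a distribution must have biased marginals. The following lemma is a quantitative form of Rao's bound for orthogonal arrays [19].

**Lemma 3.** Let $p$ be a distribution on $\Sigma^n$ that gives probability at least $1/2$ to a set of size at most $L$. Suppose that $2r\le n$ and $\binom nr(Q-1)^r\ge16L$. Let $\delta_I$ be the distance of the marginal $p_I$ from uniform, and let $\bar\delta$ be the average of $\delta_I$ over sets of size $2r$. Then
$$
\bar\delta\ge\min\Big\{\frac1{2Q^r},\ \frac{(Q-1)^{2r}}{64LQ^r}\Big\}.
$$

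*Proof:* Assume that $\bar\delta<Q^{-r}/2$. Since $\delta_I$ is monotone in $I$, its average over sets of any size up to $2r$ is at most $\bar\delta$. So the family $\mathcal F$ of $r$-sets $S$ with $\delta_S\le Q^{-r}$ contains at least half of all $r$-sets. Each $S\in\mathcal F$ has $\max p_S\le2Q^{-r}$.

Identify $\Sigma$ with $\mathbb Z_Q$. Let $\chi_\alpha$ denote the characters of $\mathbb Z_Q^n$, and put $\hat p(\alpha)=\sum_xp(x)\chi_\alpha(x)$. Let $\mathcal A$ be the set of vectors whose support belongs to $\mathcal F$. Then
$$
|\mathcal A|\ge\tfrac12\binom nr(Q-1)^r\ge8L.
$$
Keeping only the terms with $x=x'$, and using $\sum_xp(x)^2\ge1/(4L)$, we obtain
$$
\sum_{\alpha,\alpha'\in\mathcal A}|\hat p(\alpha-\alpha')|^2
=\sum_{x,x'}p(x)p(x')\Big|\sum_{\alpha\in\mathcal A}\chi_\alpha(x-x')\Big|^2\ge\frac{|\mathcal A|^2}{4L}.
$$
The terms with $\alpha=\alpha'$ contribute $|\mathcal A|\le|\mathcal A|^2/(8L)$. Therefore
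$$
\sum_{\alpha\ne\alpha'}|\hat p(\alpha-\alpha')|^2\ge\binom nr^2\frac{(Q-1)^{2r}}{32L}. \tag{8}
$$

For an upper bound, fix the supports $S,S'\in\mathcal F$ and put $I=S\cup S'$. Each difference $\alpha-\alpha'$ is supported in $I$ and occurs at most $Q^{|S\cap S'|}$ times. By Parseval's identity and $\max p_I\le\max p_S$,
$$
\sum_{\xi\ne0,\ \operatorname{supp}\xi\subseteq I}|\hat p(\xi)|^2
=Q^{|I|}\sum_xp_I(x)\big(p_I(x)-Q^{-|I|}\big)\le2Q^{|I|-r}\delta_I .
$$
Since $|I|+|S\cap S'|=2r$, the pair $(S,S')$ contributes at most $2Q^r\delta_I$.

The union of two independent uniform $r$-sets is uniform given its size. Summing over all pairs therefore bounds the left side of (8) by $2Q^r\binom nr^2\bar\delta$. The lemma follows. ∎

We now prove the theorem. Write $\epsilon=\epsilon(w,k)$. We may assume that $\epsilon\le1/8$. Fix any $\mathcal W$ of size $w$, and put $Z=X_{\mathcal W}$. By averaging and taking marginals,
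$$
\mathbb V(p_{ZM_{\mathcal K}},\,p_Z\times p_{M_{\mathcal K}})\le\epsilon\qquad\text{whenever }|\mathcal K|\le k. \tag{9}
$$

Fix a set $J$ of $k-2r$ messages, and put $T=(Z,M_J)$. Define
$$
B_{z,m}=\{\hat M(x):\ x_{\mathcal W}=z,\ \hat M(x)_J=m\}.
$$
For each $z$ we have $\sum_m|B_{z,m}|\le Q^{\ell-w}=Q^{k+g}$. Under $p_Z\times p_{M_J}$, the mean size of this set is thus at most $Q^{g+2r}$. Put $L=8Q^{g+2r}$. Markov's inequality and (9) give
$$
\mathbb P[|B_T|>L]\le\tfrac18+\epsilon\le\tfrac14 .
$$

Correct decoding implies $M\in B_T$, so $\mathbb P[M\notin B_T]\le1/4$. Hence $\mathbb P[M\in B_T\mid T]\ge1/2$ with probability at least $1/2$. It follows that, with probability at least $1/4$ over $T$, the conditional law of $M_{\mathcal L\setminus J}$ gives mass at least $1/2$ to a set of size at most $L$.

This law has $n=w+g+2r$ coordinates, and the hypothesis of the theorem gives
$$
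\binom nr(Q-1)^r\ge\binom wr\Big(\frac Q2\Big)^r\ge2^7Q^{g+2r}=16L.
$$
For these values of $T$, Lemma 3 yields $\bar\delta(T)\ge2^{-9-2r}Q^{-g-r}$.

On the other hand, let $I\subseteq\mathcal L\setminus J$ have size $2r$. Applying (9) to $J\cup I$ and to $J$, and using the triangle inequality,
$$
\mathbb E\,\delta_I(T)=\mathbb V(p_{ZM_JM_I},\,p_{ZM_J}\times p_{M_I})\le2\epsilon .
$$
Averaging over $I$ gives $2\epsilon\ge\frac14\cdot2^{-9-2r}Q^{-g-r}$, which is the claimed bound. ∎

## XI. Conclusions and Future Work

In the ranges of Theorems 1 and 2, one multiplication per link, placed after a linear map, gives zero-gap individual security with small leakage over an alphabet independent of $\ell$. In the range of Theorem 1, the same code has the optimal order of leakage at every gap $g=O(\log\ell)$.

Three questions remain open. First, at zero gap and for large $\ell$, the bounds on the leakage are of order $Q^{-1}$ and $Q^{-1/2}$. This causes the factor of two in Corollary 2. Second, the construction splits each symbol in two and needs a moderately large field. We do not know whether leakage of order $2^{-g}$ is achievable over binary links. Third, our achievability proofs do not cover an eavesdropper who chooses links adaptively or observes linear combinations of them.
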